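\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\leb}{Leb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CM}{\mathcal{C}_M}

\begin{document}

\title{An elementary proof of the optimal bounds for the true and empirical
excess risks in heteroscedastic least-squares regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Saumard on bounded regression with random design and
heteroscedastic noise. It states that, on a linear model of moderate
dimension, the true and empirical excess risks of the least-squares estimator
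concentrate around the same explicit value. We give a short, self-contained
proof, which consists of the normal equations and two exponential moment
computations. No result on empirical processes or random matrices is assumed.
The argument also strengthens the theorem: consistency in sup-norm is not
required, a bound on the envelope of the model replaces the localized basis,
and the relative error for the true excess risk is squared.

\bigskip
\noindent\textbf{Keywords:} Least-squares regression, Excess risk, Slope
heuristics, Gram matrix, Stopped martingale.
\end{abstract}

\section{Introduction}

The slope heuristics of Birg\'e and Massart \cite{BM07} calibrates a penalty
by estimating the level below which model selection breaks down, and then
doubling it. Arlot and Massart \cite{AM09} traced the factor two to a property
of each individual model: the true and the empirical excess risk of the
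estimator should be nearly equal. They verified this for histograms in
heteroscedastic regression. We refer to \cite{Arl19} for a survey.

Saumard \cite[Theorem 2]{Sau12} established the property for linear models
with a localized basis and a dimension $D$ between $(\ln n)^2$ and
$n/(\ln n)^2$, assuming that the estimator is consistent in sup-norm. His
proof compares suprema of the empirical process over slices of the model. It
goes through eight technical lemmas, which rely on the contraction principle
and on inequalities of Bousquet, Klein and Rio, Hoffmann-J{\o}rgensen, and
Ledoux. Navarro and Saumard \cite{NS17} build on this theorem to treat
wavelets. Simpler empirical process arguments were later found for the Fourier
basis \cite{Sau18} and for bounded convex models \cite{Sau17}. These concern
the true excess risk, still use Talagrand-type inequalities, and in their
applications to linear spans require $D$ to be at most of order
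$\sqrt n/\ln n$.

Our purpose is to prove the whole theorem by elementary means. We start from
the normal equations, which express the estimator through the empirical Gram
matrix and a score vector. This starting point is standard. The works closest
to ours are those of Hsu, Kakade and Zhang \cite{HKZ14} and of Cohen,
Davenport and Leviatan \cite{CDL13}, who combine it with matrix concentration
inequalities to bound the risk from above, under the envelope condition used
here. We observe that it yields all of Saumard's upper and lower bounds at
once, and that each of the two deviation estimates it calls for has a direct
proof of about half a page. The only probability bound that we quote is
Markov's inequality.

Section \ref{sec:framework} sets up the problem and computes the two excess
risks. Section \ref{sec:outline} describes the argument and the origin of its
ingredients. The results are stated in Section \ref{sec:results} and applied
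to classical models in Section \ref{sec:examples}. Section \ref{sec:proofs}
contains the proofs.

\section{Regression framework and notation}\label{sec:framework}

\subsection{Least-squares estimator}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with law $P$ on
$\mathcal X\times\R$, such that
\[
Y=s_*(X)+\sigma(X)\varepsilon,\qquad
\E[\varepsilon\mid X]=0,\qquad \E[\varepsilon^2\mid X]=1,\qquad \E Y^2<\infty .
\]
We write $P_n$ for the empirical measure of the sample, $P^X$ for the law of
$X$, and $\|\cdot\|_2$ for the norm of $L_2(P^X)$. The model $M$ is a subspace
of $L_2(P^X)$ of dimension $D$, and $s_M$ is the orthogonal projection of
$s_*$ onto it. With the contrast $Ks(x,y)=(y-s(x))^2$, a least-squares
estimator $s_n$ is any minimizer of $P_n(Ks)$ over $M$. Its \emph{true} and
\emph{empirical excess risks} are respectively
\[
P(Ks_n-Ks_M)\qquad\text{and}\qquad P_n(Ks_M-Ks_n).
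\]
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the associated
operator norm and $I$ the identity matrix.

\subsection{Excess risks in coordinates}

Let $\Phi=(\varphi_1,\dots,\varphi_D)^\top$ be an orthonormal basis of $M$,
and put $\zeta(x,y)=y-s_M(x)$. Orthonormality and the definition of $s_M$ give
\begin{equation}\label{eq:moments}
P(\Phi\Phi^\top)=I,\qquad P|\Phi|^2=D,\qquad P(\zeta\Phi)=0 .
\end{equation}
The empirical Gram matrix and the score are
\[
G=P_n(\Phi\Phi^\top),\qquad Z=P_n(\zeta\Phi).
\]
In \cite{Sau12} the bounds are written in terms of $\psi_{1,M}=-2\zeta$ and
$\mathcal K_{1,M}^2=D^{-1}\sum_{k=1}^D\var(\psi_{1,M}\varphi_k)$. By
\eqref{eq:moments}, the \emph{complexity} of the model is
\begin{equation}\label{eq:complexity}
\CM:=\frac D4\,\mathcal K_{1,M}^2=P\bigl(\zeta^2|\Phi|^2\bigr)=n\,\E|Z|^2 .
\end{equation}

\begin{lemma}\label{lem:normal}
If $G$ is positive definite, then $s_n$ is unique and
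\[
P(Ks_n-Ks_M)=Z^\top G^{-2}Z,\qquad P_n(Ks_M-Ks_n)=Z^\top G^{-1}Z .
\]
\end{lemma}

\begin{proof}
For $s=s_M+\beta^\top\Phi$ we have
$Ks-Ks_M=(\beta^\top\Phi)^2-2\zeta\,\beta^\top\Phi$. Hence
$P(Ks-Ks_M)=|\beta|^2$ and $P_n(Ks-Ks_M)=\beta^\top G\beta-2\beta^\top Z$. The
unique minimizer of the last expression is $\beta=G^{-1}Z$, and substituting
it gives both formulas.
\end{proof}

\section{Outline of the approach}\label{sec:outline}

By Lemma \ref{lem:normal}, both excess risks are close to $\CM/n$ as soon as
$|Z|^2$ is close to its mean and $G$ is close to $I$. These two facts are
Lemmas \ref{lem:score} and \ref{lem:gram} below.

\medskip
\noindent\textbf{The score.} If $S_k$ is a centered random walk, then
$|S_k|^2-\E|S_k|^2$ is a real martingale whose increments are controlled by
$|S_{k-1}|$. We stop it at its first large deviation. Until then the walk is
bounded, so the usual proof of Bernstein's inequality applies and gives both
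tails. Since we work with the squared norm, the centering is exactly
\eqref{eq:complexity}, and we never have to compare $\E|Z|$ with
$(\E|Z|^2)^{1/2}$. Stopping an exponential martingale bound is a classical
technique, see Freedman \cite{Fre75}. The martingale decomposition is the
usual one for $U$-statistics of order two, for which Houdr\'e and
Reynaud-Bouret \cite{HR03} obtain more general bounds with the help of
Talagrand's inequality.

\medskip
\noindent\textbf{The Gram matrix.} The estimate that we need on $\|G-I\|$ is
known \cite{Rud99,AW02,Oli10,Tro12}; see also \cite[Theorem 1]{CDL13}. We
follow Ahlswede and Winter \cite{AW02} in adding the observations one at a
time inside the trace of an exponential. That step usually rests on the
Golden--Thompson inequality or on Lieb's concavity theorem, and \cite{MJCFT14}
gives another route through exchangeable pairs. Here each observation
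contributes a matrix of rank one, and the step reduces to a scalar
differential inequality $f''\le Bf'$.

\section{True and empirical excess risk bounds}\label{sec:results}

\subsection{Main assumptions}

We keep the labels of \cite{Sau12}. Our proof uses three assumptions.
\begin{itemize}
\item (\textbf{H1}) $|Y|\le A$ a.s.\ and $\|s_M\|_\infty\le A$.
\item (\textbf{H2}) $\sigma(X)\ge\sigma_{\min}>0$ a.s.
\item (\textbf{H3}) $\|s\|_\infty\le A_{3,M}\sqrt D\,\|s\|_2$ for every
$s\in M$.
\end{itemize}
By the Cauchy--Schwarz inequality, (\textbf{H3}) means that
$|\Phi|^2\le A_{3,M}^2D$. In particular $A_{3,M}\ge1$, by \eqref{eq:moments}.
The original theorem assumes (\textbf{H1}), (\textbf{H2}) and the following
two conditions.
\begin{itemize}
\item (\textbf{H4}) Some orthonormal basis satisfies
$\|\sum_k\beta_k\varphi_k\|_\infty\le r_M(\varphi)\sqrt D\max_k|\beta_k|$ for
every $\beta\in\R^D$.
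\item (\textbf{H5}) For $n\ge n_1$, with probability at least $1-n^{-\alpha}$,
$\|s_n-s_M\|_\infty$ is at most a deterministic quantity
$R_{n,D,\alpha}\le A_{cons}/\sqrt{\ln n}$.
\end{itemize}
As $\max_k|\beta_k|\le|\beta|$, condition (\textbf{H4}) implies (\textbf{H3})
with $A_{3,M}=r_M(\varphi)$.

\subsection{Theorems}

\begin{theorem}\label{thm:main}
Let $A_-,A_+,\alpha>0$. Assume (\textbf{H1}), (\textbf{H2}), (\textbf{H3}) and
\begin{equation}\label{eq:dim}
A_-(\ln n)^2\le D\le A_+\frac{n}{(\ln n)^2}.
\end{equation}
Set
\[
A_0=A_{3,M}\sqrt{\alpha+1}\,\Bigl(12+\frac{128A^2}{\sigma_{\min}^2}\Bigr),
\qquad
\nu_n=\max\Bigl\{\sqrt{\frac{\ln n}{D}},\ \sqrt{\frac{D\ln n}{n}}\Bigr\},
\]
and let $n$ be so large that
\begin{equation}\label{eq:n0}
\ln n\ge(\alpha+1)\max\bigl\{1,\ 64/A_-,\ 16A_{3,M}^2A_+\bigr\}.
\end{equation}
Then, with probability at least $1-n^{-\alpha}$, the estimator $s_n$ is unique
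and
\begin{equation}\label{eq:main}
\Bigl|P(Ks_n-Ks_M)-\frac{\CM}{n}\Bigr|\le A_0\nu_n\frac{\CM}{n},
\qquad
\Bigl|P_n(Ks_M-Ks_n)-\frac{\CM}{n}\Bigr|\le A_0\nu_n\frac{\CM}{n}.
\end{equation}
\end{theorem}

Saumard's theorem follows, with the same constant $A_0$.

\begin{corollary}[{\cite[Theorem 2]{Sau12}}]\label{cor:saumard}
Assume (\textbf{H1}), (\textbf{H2}), (\textbf{H4}), (\textbf{H5}) and
\eqref{eq:dim}. Take $A_{3,M}=r_M(\varphi)$, let $n$ satisfy \eqref{eq:n0},
and set
\[
\varepsilon_n=A_0\max\Bigl\{\Bigl(\frac{\ln n}{D}\Bigr)^{1/4},\
\Bigl(\frac{D\ln n}{n}\Bigr)^{1/4},\ \sqrt{R_{n,D,\alpha}}\Bigr\}.
\]
Then, with probability at least $1-n^{-\alpha}$,
\begin{gather*}
(1-\varepsilon_n)\frac{D}{4n}\mathcal K_{1,M}^2\le P(Ks_n-Ks_M)
\le(1+\varepsilon_n)\frac{D}{4n}\mathcal K_{1,M}^2,\\
(1-\varepsilon_n^2)\frac{D}{4n}\mathcal K_{1,M}^2\le P_n(Ks_M-Ks_n)
\le(1+\varepsilon_n^2)\frac{D}{4n}\mathcal K_{1,M}^2 .
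\end{gather*}
Without (\textbf{H5}), the bound
$P_n(Ks_M-Ks_n)\ge(1-A_0\nu_n)\frac{D}{4n}\mathcal K_{1,M}^2$ holds with
probability at least $1-n^{-\alpha}$.
\end{corollary}

\subsection{Some comments}

In \cite{Sau12} the five inequalities of Corollary \ref{cor:saumard} are
stated separately, with failure probabilities between $2n^{-\alpha}$ and
$5n^{-\alpha}$. Our $A_0$ and our threshold on $n$ depend only on parameters
allowed there. In particular, $A_0$ does not depend on $A_+$.

Theorem \ref{thm:main} gives the same precision for the two excess risks. The
term $(D\ln n/n)^{1/4}$, which \cite[Section 5.4]{Sau12} suggests is optimal
up to a logarithm, can therefore be replaced by its square. The square root is
lost in \cite{Sau12} when the location of a maximum is deduced from
approximate values of the function. Lemma \ref{lem:normal} avoids that step.

One can also see why (\textbf{H4}) and (\textbf{H5}) disappear. The quadratic
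part of the contrast is governed by
\[
\sup_{s\in M,\ \|s\|_2\le1}|(P_n-P)(s^2)|=\|G-I\|,
\]
for which the contraction principle only gives the order $D/\sqrt n$. In
\cite{Sau12}, (\textbf{H5}) compensates by restricting the analysis to a small
ball in sup-norm, and (\textbf{H4}) ensures that the restriction does not
affect the linear part. Lemma \ref{lem:gram} gives the order $\sqrt{D\ln n/n}$
with no restriction.

\section{Histograms, piecewise polynomials and trigonometric models}
\label{sec:examples}

Under (\textbf{H1}), (\textbf{H2}) and \eqref{eq:dim}, applying Theorem
\ref{thm:main} only requires checking (\textbf{H3}).

For histograms on a partition $\mathcal P$, we have $|\Phi|^2=1/P^X(J)$ on
each cell $J$. If $|\mathcal P|\min_JP^X(J)\ge c^2$ for some $c>0$, then
(\textbf{H3}) holds with $A_{3,M}=1/c$.

Consider next piecewise polynomials of degree at most $d$ on a partition of
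$[0,1]$ into intervals, so that $D=(d+1)|\mathcal P|$. Suppose that
$|\mathcal P|\min_J\leb(J)\ge c^2$ and that $P^X$ has a density bounded below
by $c_{\min}>0$. The square of the orthonormal Legendre polynomial of degree
$j$ on $J$ is at most $(2j+1)/\leb(J)$. By the Cauchy--Schwarz inequality,
every $s\in M$ satisfies
\[
\sup_Js^2\le\frac{(d+1)^2}{\leb(J)}\int_Js(x)^2\,dx
\le\frac{d+1}{c^2c_{\min}}\,D\,\|s\|_2^2,
\]
which is (\textbf{H3}). The two-sided bounds of
\cite[Corollaries 6 and 9]{Sau12} thus follow without any study of
$\|s_n-s_M\|_\infty$.

Finally, for trigonometric polynomials of degree at most $(D-1)/2$ and a
uniform design on $[0,2\pi]$, we have $|\Phi|^2=D$. Theorem \ref{thm:main}
applies with $A_{3,M}=1$ up to dimensions of order $n/(\ln n)^2$, compared
with $\sqrt n/\ln n$ in \cite{Sau18}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:results}}

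We use Lemmas \ref{lem:score} and \ref{lem:gram}, which are proved in Section
\ref{sec:lemmas}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $B=A_{3,M}^2D$ and $\ell=(\alpha+1)\ln n\ge1$. By (\textbf{H3}),
\eqref{eq:dim} and \eqref{eq:n0},
\begin{equation}\label{eq:B}
|\Phi|^2\le B,\qquad 64\ell\le B\le\frac{n}{16\ell}.
\end{equation}
Since $|\zeta|\le2A$ a.s., \eqref{eq:moments} shows that Lemma \ref{lem:score}
applies to $W_i=\zeta(X_i,Y_i)\Phi(X_i)/(2A)$, with $m=\CM/(4A^2)$, and that
Lemma \ref{lem:gram} applies to $U_i=\Phi(X_i)$. Moreover $2D+2\le4B\le n$.
So, outside an event of probability at most $(2D+2)e^{-\ell}\le n^{-\alpha}$,
\[
\bigl|n|Z|^2-\CM\bigr|\le\eta:=32A^2\sqrt{B\ell},
\qquad
\|G-I\|\le\delta:=2\sqrt{B\ell/n}\le\tfrac12 .
\]
Then $G$ is positive definite, and each of its eigenvalues $\lambda$ satisfies
$|\lambda^{-1}-1|\le2\delta$ and $|\lambda^{-2}-1|\le6\delta$. Let
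$\mathcal E$ be either of the two excess risks. Lemma \ref{lem:normal} gives
$\bigl|\mathcal E-|Z|^2\bigr|\le6\delta|Z|^2$, and therefore
\begin{equation}\label{eq:explicit}
|n\mathcal E-\CM|\le6\delta(\CM+\eta)+\eta
\le12\,\CM\sqrt{B\ell/n}+128A^2\sqrt{B\ell}.
\end{equation}
Finally, $\E[\zeta(X,Y)^2\mid X]\ge\sigma^2(X)\ge\sigma_{\min}^2$, so
$\CM\ge\sigma_{\min}^2D$ by \eqref{eq:moments} and \eqref{eq:complexity}.
Hence the right-hand side of \eqref{eq:explicit} is at most $A_0\nu_n\CM$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:saumard}]
Theorem \ref{thm:main} applies, whether or not (\textbf{H5}) holds. We have
$A_0\ge1$, and $\nu_n\le1$ by \eqref{eq:dim} and \eqref{eq:n0}. Since
$\varepsilon_n\ge A_0\sqrt{\nu_n}$, both $\varepsilon_n$ and $\varepsilon_n^2$
are at least $A_0\nu_n$. All five inequalities now follow from
\eqref{eq:main}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:explicit} uses only (\textbf{H1}) and \eqref{eq:B}, so it
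also covers small models. Assume (\textbf{H1}), (\textbf{H3}) and
$1\le D\le A_+n/(\ln n)^2$, and take $B=\max\{A_{3,M}^2D,64\ell\}$. Then
\eqref{eq:B} holds for $n\ge n_0(A_+,A_{3,M},\alpha)$, and $\CM\le4A^2B$. With
probability at least $1-n^{-\alpha}$, both excess risks are thus at most
$32A^2B/n$. This is the rate $(D\vee\ln n)/n$ of \cite[Theorem 3]{Sau12},
obtained without (\textbf{H5}).
\end{remark}

\subsection{Technical lemmas}\label{sec:lemmas}

Both proofs use the elementary inequality
\begin{equation}\label{eq:exp}
e^y\le1+y+y^2\qquad\text{for }|y|\le1 .
\end{equation}

\begin{lemma}\label{lem:score}
Let $W_1,\dots,W_n$ be i.i.d.\ centered vectors in $\R^D$, with $|W_1|^2\le B$
a.s.\ and $\E(v^\top W_1)^2\le|v|^2$ for all $v\in\R^D$. Put $m=\E|W_1|^2$ and
$S_k=W_1+\dots+W_k$. If $\ell\ge1$ and $64\ell\le B\le n/\ell$, then
\[
\Prob\Bigl[\bigl||S_n|^2-nm\bigr|>8n\sqrt{B\ell}\Bigr]\le2e^{-\ell}.
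\]
\end{lemma}

\begin{proof}
Let $\E_{k-1}$ denote expectation given $W_1,\dots,W_{k-1}$. The sequence
$N_k=|S_k|^2-km$ starts from $N_0=0$ and has increments
\[
\Delta_k=2S_{k-1}^\top W_k+\bigl(|W_k|^2-m\bigr),\qquad \E_{k-1}\Delta_k=0 .
\]
Put $h=8n\sqrt{B\ell}\le nB$. Let $\tau$ be the first $k\le n$ with $|N_k|>h$,
and let $\tau=n$ if there is none. The event $\{k\le\tau\}$ is determined by
$W_1,\dots,W_{k-1}$, and on it $|S_{k-1}|^2\le nm+h\le2nB$. As
$\bigl||W_k|^2-m\bigr|\le B\le n$, we have on this event
\[
|\Delta_k|\le2\sqrt{2nB}\sqrt B+B\le4B\sqrt n,
\qquad
\bigl(\E_{k-1}\Delta_k^2\bigr)^{1/2}\le2\sqrt{2nB}+B\le4\sqrt{nB}.
\]
Take $t=\pm\sqrt{\ell/B}/(4n)$. Then $4B\sqrt n\,|t|=\sqrt{B\ell/n}\le1$, so
\eqref{eq:exp} gives
\[
\E_{k-1}\exp\bigl(t\Delta_k\mathbf 1_{\{k\le\tau\}}\bigr)
\le1+16nBt^2=1+\ell/n .
\]
Since $N_\tau=\sum_{k=1}^n\Delta_k\mathbf 1_{\{k\le\tau\}}$, successive
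conditioning yields $\E e^{tN_\tau}\le e^\ell$. If $|N_n|>h$, then
$|N_\tau|>h$, so $tN_\tau>|t|h=2\ell$ for one of the two values of $t$. By
Markov's inequality, each of these two events has probability at most
$e^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $U_1,\dots,U_n$ be i.i.d.\ vectors in $\R^D$, with $|U_1|^2\le B$ a.s.\
and $\E U_1U_1^\top=I$. Put $G=n^{-1}\sum_{i=1}^nU_iU_i^\top$. If
$0<\ell\le n/B$, then
\[
\Prob\Bigl[\|G-I\|>2\sqrt{B\ell/n}\Bigr]\le2De^{-\ell}.
\]
\end{lemma}

\begin{proof}
Fix a symmetric matrix $H$ and a vector $u$ with $|u|^2\le B$. For $t\in\R$,
put $H_t=H+tuu^\top$ and $f(t)=\tr e^{H_t}$. Integrating the derivative of
$\theta\mapsto e^{\theta H_{t+h}}e^{(1-\theta)H_t}$ over $[0,1]$, dividing by
$h$ and letting $h\to0$ gives Duhamel's formula
$\frac{d}{dt}e^{H_t}=\int_0^1e^{\theta H_t}uu^\top e^{(1-\theta)H_t}\,d\theta$.
Hence
\[
f'(t)=u^\top e^{H_t}u\ge0,\qquad
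f''(t)=\int_0^1\bigl(u^\top e^{\theta H_t}u\bigr)
\bigl(u^\top e^{(1-\theta)H_t}u\bigr)\,d\theta .
\]
In an orthonormal eigenbasis of $H_t$, with eigenvalues $\lambda_j$,
H\"older's inequality shows that
\[
u^\top e^{\theta H_t}u=\sum_ju_j^2e^{\theta\lambda_j}
\le B^{1-\theta}f'(t)^\theta\qquad\text{for }0<\theta<1 .
\]
Thus $f''\le Bf'$, which means that $e^{-Bt}f'(t)$ is nonincreasing. So
$f'(t)\le e^{Bt}f'(0)$ for $t\ge0$, and the reverse inequality holds for
$t\le0$. In both cases, integrating from $0$ to $t$ gives
$f(t)-f(0)\le f'(0)(e^{Bt}-1)/B$. By \eqref{eq:exp},
\begin{equation}\label{eq:step}
\tr e^{H+tuu^\top}\le\tr e^H+(t+Bt^2)\,u^\top e^Hu
\qquad\text{for }|t|\le1/B .
\end{equation}

Now take $t=\pm\sqrt{\ell/(nB)}$, so that $|t|\le1/B$ and $Bt^2=\ell/n$. Apply
\eqref{eq:step} with $H=t\sum_{i<k}U_iU_i^\top$ and $u=U_k$. Given $H$, the
mean of $U_k^\top e^HU_k$ is $\tr e^H$. Each observation therefore multiplies
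the expected trace by at most $1+t+\ell/n\le e^{t+\ell/n}$. Starting from
$\tr I=D$, we obtain
\[
\E\tr e^{tn(G-I)}=e^{-tn}\,\E\tr e^{tnG}\le De^{\ell}.
\]
If $\|G-I\|>2\sqrt{B\ell/n}$, then for one of the two values of $t$ the matrix
$tn(G-I)$ has an eigenvalue larger than $2\ell$, so that
$\tr e^{tn(G-I)}>e^{2\ell}$. By Markov's inequality, each of these two events
has probability at most $De^{-\ell}$.
\end{proof}

\end{document}
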